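\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}{\normalfont\Large\bfseries\centering}{\thesection}{1em}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\bd}{bd}

\begin{document}

\title{A Short Proof of the Error Bound for Homogeneous $\delta$-Solutions
of Convex Vector Optimization Problems}
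\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Homogeneous $\delta$-solutions, due to D\"orfler, K\"ohler and L\"ohne,
approximate the upper image of an arbitrary convex vector optimization problem
up to a relative error. The main theorem about them turns this relative error
into a sharp absolute error bound on a region of interest. We prove the theorem
in a few lines, with the same hypotheses and the same constant. The argument
follows an outer normal of the approximation until it leaves the upper image,
and bounds the distance travelled by the Cauchy--Schwarz inequality and an
identity for real numbers. We also give short proofs of the two accompanying
theorems, which concern the existence of solutions and the boundary points
outside the region of interest.
\end{abstract}

\section{Introduction}

A decision-maker who faces conflicting objectives needs to know which
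trade-offs between them are available. For a \textit{convex vector optimization
problem}, this information is carried by the boundary of a closed convex set,
the \textit{upper image}. Since that set can rarely be computed exactly, it is
replaced by an approximation built from finitely many feasible points
\cite{ESS,LRU}.

For bounded problems, the Hausdorff distance is a suitable measure of the
resulting error \cite{LRU}. For unbounded problems it may be infinite for every
polyhedral approximation \cite{Ulus}. One remedy is to control the recession
cone by a second parameter \cite{Doerfler,Wagner}. Another is to compare the
\textit{homogenizations} of the two sets, which are cones in one more dimension
\cite{DL}. D\"orfler, K\"ohler and L\"ohne \cite{DKL} develop the latter idea
into the concept of a \textit{homogeneous $\delta$-solution}. Their main
theorem \cite[Theorem 3.5]{DKL} bounds the distance from the approximate
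boundary to the true boundary within a ball, the \textit{region of interest
(RoI)}. Its proof combines four lemmas with a monotonicity analysis of the
error term.

In this work, we give a direct proof. Instead of locating a boundary ray of a
cone and converting it back into a point, we move along an outer normal in the
outcome space. On this half-line, the distance to be estimated is the value of
a linear functional, and the relative error bounds that value immediately. We
also reprove the other two theorems of \cite{DKL}. No result of that paper is
used in our proofs.

The setting is that of \cite{DKL}, namely
\begin{equation}
\min F(x) \quad \text{s.t.} \quad x \in S \quad \text{w.r.t.} \quad \leq_C .
\tag{VCP}
\end{equation}
Here the order is induced by a pointed closed convex cone $C \neq \{0\}$ in
$\R^m$, the feasible set $S \subseteq \R^\ell$ is nonempty and convex, and
$F\colon \R^\ell \to \R^m$ is $C$-convex.

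Section \ref{prelim} fixes the notation. The theorems are stated in Section
\ref{main}, and Section \ref{comparison} relates our arguments to earlier ones.
Section \ref{proofs} contains the proofs, and Section \ref{outlook} closes with
a summary.

\section{Preliminaries}\label{prelim}

We write $\cl$, $\bd$, $\conv$ and $\cone$ for closure, boundary, convex hull
and conic hull. Norms are Euclidean, $B_r(0)$ is the closed ball of radius $r$
about the origin, $\B$ is the closed unit ball, and
$d(v,M)=\inf_{a\in M}\norm{v-a}$. For $z\in\R^m$ we put
$\hat z:=(z,1)\in\R^{m+1}$. A nonempty convex set $Z\subseteq\R^m$ has the
\textit{homogenization}
\[
\hom Z:=\cl\{\lambda\hat z \mid \lambda\geq0,\ z\in Z\}
\]
and the \textit{recession cone} $0^+Z:=\{v \mid Z+\R_+v\subseteq Z\}$. The
\textit{truncated Hausdorff distance} of closed convex cones $K$ and $L$ is
\[
d_{tH}(K,L):=\max\Big\{\sup_{v\in K\cap\B}d(v,L\cap\B),\
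\sup_{v\in L\cap\B}d(v,K\cap\B)\Big\}.
\]

In (VCP), $a\leq_C b$ stands for $b-a\in C$, and $C$-convexity means that
$F(\lambda x+(1-\lambda)x')\leq_C\lambda F(x)+(1-\lambda)F(x')$ for all $x,x'$
and $\lambda\in(0,1)$. Hence $F[S]+C$ is convex, and so is the \textit{upper
image} $\cP:=\cl(F[S]+C)$.

Let $Z$ be nonempty, closed and convex. At each $y\in\bd Z$ there is an
\textit{outer unit normal}, that is, a unit vector $u$ with $u^T(a-y)\leq0$ for
all $a\in Z$ \cite[Corollary 11.6.1]{Rockafellar}. A half-line that starts in
$Z$ but is not contained in $Z$ meets $Z$ in a closed segment, possibly a
single point. The far end of this segment lies in $\bd Z$, and we call it the
\textit{exit point}.

Two further facts are needed only for the accompanying theorems. The metric
projection onto $Z$ is nonexpansive \cite[Section 1.2]{Schneider}, and if $Z$
contains a half-line $y+\R_+v$, then $v\in0^+Z$
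\cite[Theorem 8.3]{Rockafellar}.

\section{Error Bounds Based on Homogenization}\label{main}

We first recall the solution concept.

\begin{defn}[{\cite[Definition 3.3]{DKL}}]
Given $\delta>0$, a \textit{homogeneous $\delta$-solution} of (VCP) is a
nonempty finite set $X\subseteq S$ whose \textit{approximate upper image}
$P_X:=\conv F[X]+C$ satisfies $d_{tH}(\hom P_X,\hom\cP)\leq\delta$.
\end{defn}

The set $P_X$ is a closed convex subset of $\cP$. For $z\in\cP$, the vector
$\hat z/\norm{\hat z}$ belongs to $\hom\cP\cap\B$. After scaling, we see that
every homogeneous $\delta$-solution satisfies
\begin{equation}\label{relative}
d(\hat z,\hom P_X)\leq\delta\norm{\hat z}\qquad\text{for all } z\in\cP .
\end{equation}

The first theorem shows that the concept applies to every instance of (VCP).
All three theorems of this section are proved in Section \ref{proofs}.

\begin{theorem}[{\cite[Theorem 3.4]{DKL}}]\label{existence}
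Every problem (VCP) has a homogeneous $\delta$-solution for each $\delta>0$.
\end{theorem}

To state the main theorem, we define, for $r,q\geq0$ with $q\sqrt{1+r^2}<1$ and
for $\delta\in(0,1)$,
\[
\alpha(r,q):=\frac{q(1+r^2)}{\sqrt{1-q^2}-qr},
\qquad R_\delta:=\sqrt{\frac1{\delta^2}-1}.
\]
The condition $q\sqrt{1+r^2}<1$ says that the denominator is positive. For
$q=\delta$ it is equivalent to $r<R_\delta$.

\begin{theorem}[{\cite[Theorem 3.5]{DKL}}]\label{bound}
Suppose that $\delta\in(0,1)$, that $0<r<R_\delta$, and that $X$ is a
homogeneous $\delta$-solution of (VCP). Then
\[
d(y,\bd\cP)\leq\alpha(r,\delta)\qquad\text{for all } y\in\bd P_X\cap B_r(0).
\]
\end{theorem}

\begin{remark}
The addition formula for the tangent gives
\[
r+\alpha(r,\delta)=\tan(\arctan r+\arcsin\delta).
\]
Consequently, the example in \cite[Remark 3.6]{DKL} extends to all admissible
$r$ and $\delta$. Take $F(x)=x$ on $\R$, $C=\R_+$,
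$S=[-r-\alpha(r,\delta),-r]$ and $X=\{-r\}$. The two homogenizations are nested
planar sectors that share one edge, and their other edges enclose the angle
$\arcsin\delta$. Thus $X$ is a homogeneous $\delta$-solution, and the bound is
attained at $y=-r$.
\end{remark}

The last theorem covers all boundary points of $P_X$, however large their norm.

\begin{theorem}[{cf.\ \cite[Theorem 3.8]{DKL}}]\label{alternative}
Suppose that $\delta\in(0,1)$ and that $X$ is a homogeneous $\delta$-solution
of (VCP). Every $y\in\bd P_X$ has at least one of the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{near} For some $n\in\bd\cP$, the number
$q:=d(\hat n/\norm{\hat n},\cone\{\hat y\})$ satisfies $q\leq\delta$,
$q<1/\norm{\hat y}$ and
\[
d(y,\bd\cP)\leq\norm{n-y}\leq\alpha(\norm y,q).
\]
\item\label{far} $\norm y\geq R_\delta$ and $y\in0^+\cP$.
\end{enumerate}
\end{theorem}

In \cite{DKL}, the second alternative reads $y\neq0$ and
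$d(y/\norm y,0^+\cP)\leq\delta\norm{\hat y}/\norm y$. This follows from
\ref{far}, under which the distance is zero.

\section{Comparison with Existing Proofs}\label{comparison}

The only earlier proof of Theorem \ref{bound} known to us is the one in
\cite[Section 6]{DKL}. It starts with a formula for the distance between rays
(Lemma 6.1 there). It then transfers the approximation property from the
homogenizations to their boundaries (Lemma 6.2), and shows that the boundary
ray so obtained represents a point rather than a direction (Lemma 6.3). Next,
that point is computed in coordinates to estimate its distance from $y$ (Lemma
6.4). Finally, the two partial derivatives of $\alpha$ are examined in order to
pass from $\alpha(\norm y,q)$ to $\alpha(r,\delta)$.

Our proof shares one ingredient with that argument: a supporting hyperplane of
$\hom P_X$. In \cite[Lemma 6.2]{DKL} it serves only to find a boundary ray,
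whereas here it measures the absolute error itself. Since we move in $\R^m$,
neither the boundary of $\hom\cP$ nor recession directions occur, and no point
has to be recovered from a ray. Since $r$ and $\delta$ enter before the
inequality is solved, no monotonicity of $\alpha$ is required.

The tools are classical. Inequality \eqref{dual} below is the elementary half
of the dual formula for the distance to a cone, a duality that also underlies
the polarity theorem of Walkup and Wets \cite{WW}. For bounded closed convex
sets, Wills \cite{Wills} shows that the Hausdorff distance of the sets equals
that of their boundaries. Qualitative links between convergence of convex sets
and of their homogenizations are found in \cite{Penot} and
\cite[Proposition 3.7]{DL}.

For Theorem \ref{existence}, the proof in \cite{DKL} approximates
$\hom\cP\cap\B$ by a polytope and perturbs its vertices into the relative
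interior. We apply the usual covering argument for polytopal approximation, see
\cite[Section 1.8]{Schneider}, directly to feasible points, which makes the
perturbation unnecessary. The projection step is as in
\cite[Proposition 3.4]{DL}. For Theorem \ref{alternative}, both half-lines that
we use go back to \cite{DKL}. The first is an affine version of the rotation in
Lemma 6.2 there, and the second appears in the proof of Theorem 3.8 there.

\section{Proofs of Theorems \ref{existence}, \ref{bound} and
\ref{alternative}}\label{proofs}

\begin{proof}[Proof of Theorem \ref{existence}]
For $x\in S$, let $K_x:=\hom(F(x)+C)$. The union of these cones contains
$\lambda\hat z$ for all $\lambda\geq0$ and $z\in F[S]+C$, so it is dense in
$\hom\cP$. Hence the open sets $\{v\mid d(v,K_x)<\delta\}$, $x\in S$, cover the
nonempty compact set $\hom\cP\cap\B$. Let $X\subseteq S$ index a finite
subcover. As $K_x\subseteq\hom P_X$ for $x\in X$, every $v\in\hom\cP\cap\B$ is
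within distance $\delta$ of its projection onto $\hom P_X$. This projection
lies in $\B$, because the projection map is nonexpansive and fixes $0$.
Together with $\hom P_X\subseteq\hom\cP$, this gives
$d_{tH}(\hom P_X,\hom\cP)\leq\delta$.
\end{proof}

Theorems \ref{bound} and \ref{alternative} rest on a single estimate.

\begin{lemma}\label{key}
Let $r,q\geq0$ with $q\sqrt{1+r^2}<1$, and let $y\in B_r(0)$. Let
$A\subseteq\R^m$ be a nonempty convex set and $u$ a unit vector with
$u^T(a-y)\leq0$ for all $a\in A$. If $t\geq0$ and the point $z=y+tu$ satisfies
$d(\hat z,\hom A)\leq q\norm{\hat z}$, then $t\leq\alpha(r,q)$.
\end{lemma}

\begin{proof}
Put $w:=(u,-u^Ty)$, so that $w^T\hat a=u^T(a-y)$ for all $a\in\R^m$. Then
$w^Tk\leq0$ for every $k\in\hom A$. From $w^Tv\leq w^T(v-k)$ and the
Cauchy--Schwarz inequality we get
\begin{equation}\label{dual}
w^Tv\leq\norm w\,d(v,\hom A)\qquad\text{for all } v\in\R^{m+1}.
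\end{equation}
In particular, $t=w^T\hat z\leq q\norm w\norm{\hat z}$. Since $|u^Ty|\leq r$
and $\norm z\leq r+t$, it follows that
\[
t^2\leq q^2(1+r^2)\big(1+(r+t)^2\big)=q^2\big(t^2+(1+r^2+rt)^2\big),
\]
where the equality is the identity $(1+r^2)(1+s^2)=(s-r)^2+(1+rs)^2$ at
$s=r+t$. Hence $\sqrt{1-q^2}\,t\leq q(1+r^2+rt)$, that is, $t\leq\alpha(r,q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
Let $u$ be an outer unit normal of $P_X$ at $y$. The half-line $y+\R_+u$ starts
in $\cP$. By Inequality \eqref{relative} and Lemma \ref{key} with $A=P_X$ and
$q=\delta$, it contains no point $y+tu\in\cP$ with $t>\alpha(r,\delta)$. It
therefore has an exit point $n\in\bd\cP$, and $\norm{n-y}\leq\alpha(r,\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alternative}]
For $z\in\R^m$, write $q(z):=d(\hat z,\cone\{\hat y\})/\norm{\hat z}$. In Lemma
\ref{key}, take $A=\{y\}$ and $r=\norm y$. Then $\hom A=\cone\{\hat y\}$ and
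every unit vector $u$ is admissible, so
\begin{equation}\label{twopoints}
q(z)\leq q<1/\norm{\hat y}\quad\Longrightarrow\quad
\norm{z-y}\leq\alpha(\norm y,q).
\end{equation}
Thus \ref{near} holds as soon as some $n\in\bd\cP$ satisfies $q(n)\leq\delta$
and $q(n)<1/\norm{\hat y}$.

\smallskip
\textit{Case 1: $\norm y<R_\delta$, that is, $\delta<1/\norm{\hat y}$.}
Let $u$ be an outer unit normal of $P_X$ at $y$. Put $h:=u^Ty$, $w:=(u,-h)$ and
$z_t:=y+t(u+hy)$. Then
\[
\hat z_t=(1+th)\hat y+tw\qquad\text{and}\qquad w^T\hat y=0 .
\]
The set $I:=\{t\geq0\mid z_t\in\cP\}$ is an interval containing $0$. For
$t\in I$, Inequality \eqref{dual} with $A=P_X$ and Inequality \eqref{relative}
give
\[
\norm{tw}=\frac{w^T\hat z_t}{\norm w}\leq\delta\norm{\hat z_t}.
\]
As $\delta<1$, this excludes $1+th=0$. Hence $1+th>0$ throughout $I$, and
therefore
\[
q(z_t)\leq\norm{tw}/\norm{\hat z_t}\leq\delta\qquad\text{for all } t\in I.
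\]
By \eqref{twopoints}, every $t\in I$ satisfies
$t(1+h^2)=u^T(z_t-y)\leq\alpha(\norm y,\delta)$. So $I$ is bounded, and the
half-line $\{z_t\mid t\geq0\}$ has an exit point $n\in\bd\cP$, for which
$q(n)\leq\delta<1/\norm{\hat y}$.

\smallskip
\textit{Case 2: $\norm y\geq R_\delta$, that is, $1/\norm{\hat y}\leq\delta$.}
If $y\in0^+\cP$, then \ref{far} holds. Otherwise the half-line $y+\R_+y$ has an
exit point $n=(1+t)y\in\bd\cP$ with $t\geq0$. The vector
\[
\hat n-\Big(1+\frac{t\norm y^2}{\norm{\hat y}^2}\Big)\hat y
=\frac{t}{\norm{\hat y}^2}\,\big(y,-\norm y^2\big)
\]
has norm $t\norm y/\norm{\hat y}$. Since $t\norm y\leq\norm n<\norm{\hat n}$,
we conclude that $q(n)<1/\norm{\hat y}\leq\delta$.
\end{proof}

\section{Conclusions}\label{outlook}

We have derived the sharp error bound of \cite{DKL} from one supporting
hyperplane and one scalar inequality. The argument also says where to find a
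boundary point of the upper image within the guaranteed distance: a
decision-maker who selects $y\in\bd P_X$ in the RoI reaches one along any outer
normal of $P_X$ at $y$. Applied to a one-point set, the same estimate yields
the bound for boundary points outside the RoI, and the existence of solutions
reduces to the choice of a finite subcover.

\end{document}
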